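# Singular H∞ Output Feedback for Linear Multi-Delay Systems using LMIs, with Sharp Rates for Commensurate Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output-feedback control and estimation of stabilizable and detectable retarded systems with multiple delays. Wu, Peet and Hua gave a sufficient condition for bounding the closed-loop and estimation gains. We give explicit LMIs of size $O(d)$ whose certified bounds converge to the optimal values of both gains. Sensor noise and a control penalty are allowed but not required, and imaginary-axis zeros are permitted. The controller is an ODE of order $O(d)$.

For commensurate delays, the gap to the optimum is $O(\log d/d)$ if the optimum exceeds the lower bound imposed by the feedthrough, and $O(\sqrt{\log d/d})$ otherwise. The first estimate extends to arbitrary delays if the control channel is left invertible and the measurement channel is right invertible. In the worst case, no finite-dimensional linear controllers improve either rate. For incommensurate delays without the invertibility condition, convergence can be arbitrarily slow.

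## I. Introduction

The state of a delay system includes its recent history, and a controller usually measures only part of this state. We consider

$$
\begin{aligned}
\dot x(t)&=\textstyle\sum_{j=0}^K A_jx(t-\tau_j)+B_1w(t)+B_2u(t),\\
z(t)&=\textstyle\sum_{j=0}^K C_{1j}x(t-\tau_j)+D_1w(t)+D_uu(t),\\
y(t)&=\textstyle\sum_{j=0}^K C_{2j}x(t-\tau_j)+D_2w(t),
\end{aligned}\tag{1}
$$

where $x(t)\in\mathbb R^n$ and $0=\tau_0<\tau_1<\dots<\tau_K$. The signals $w,u,z,y$ are the disturbance, control, regulated output and measurement.

SOS and operator methods give convex sufficient conditions for state feedback [2], estimation [3] and static output-feedback stabilization [4]. Wu, Peet and Hua [1, Theorems 4 and 6] combine a state feedback of gain $\gamma_1$ with an estimator of gain $\gamma_2$. For $D_u=0$, $D_2=0$ and undelayed measurements, they obtain the closed-loop bound $\sqrt{\gamma_1(\gamma_1+r\gamma_2)}$, subject to a coupling inequality in $r$. Their theorem does not guarantee that this inequality can be met, and it does not compare the bound with the optimum.

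Convergence is known for related problems. Legendre LMIs are asymptotically necessary for stability with one delay [5]. Padé models recover the $H_\infty$ norm [6], and rates of open-loop approximation are classical [7]. The closest synthesis results are those of Rodriguez [8] and Morris [9], who obtain near-optimal finite-dimensional controllers for certain sensitivity problems and regular problems. The setting of [1] is singular. Near-optimal controllers may then need unbounded gain, so a bound on the model error does not by itself bound the loss of performance. We know of no earlier sharp rate in this setting.

In this paper we design a controller and an estimator of the form

$$
\begin{aligned}
u&=\mathcal Ky,\qquad (\ell_1,\ell_2)=\mathcal Lb,\qquad b(t)=\textstyle\sum_j C_{2j}\hat x(t-\tau_j)-y(t),\\
\dot{\hat x}(t)&=\textstyle\sum_jA_j\hat x(t-\tau_j)+B_2u(t)+\ell_1(t),\\
\hat z(t)&=\textstyle\sum_jC_{3j}\hat x(t-\tau_j)+\ell_2(t),\\
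z_e(t)&=\hat z(t)-\textstyle\sum_jC_{3j}x(t-\tau_j)+D_3w(t).
\end{aligned}\tag{2}
$$

Here $\mathcal K$ and $\mathcal L$ are finite-dimensional linear systems, each obtained from one semidefinite program. The architecture differs from that of [1], since $\mathcal K$ has its own state rather than being a static gain on the estimate. No coupling condition is needed.

Theorem 11 and Corollary 12 give convergence to both optimal gains, together with the rates stated in the abstract under the conditions stated there. Theorem 13 gives matching lower bounds.

Several ingredients are standard. Treating a delay approximation error as weighted uncertainty is a familiar device [10]. We also use outer-factor absorption [11], the fractional powers used in peak-set arguments, and loop shifting [12]. The main new step is Theorem 5, which gives quantitative bounds on the size and bandwidth of a near-optimal Youla parameter.

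### A. Notation

$H_\infty$ denotes the bounded analytic matrix functions on $\operatorname{Re}s>0$, with norm $\|\cdot\|_\infty$. Statements about boundary values hold almost everywhere. Put $\lambda(s)=1/(s+1)$ and $A(s)=\sum_jA_je^{-s\tau_j}$, and define $C_1(s),C_2(s),C_3(s)$ likewise. The open-loop transfer matrices of (1) are $P_{zw},P_{zu},P_{yw},P_{yu}$. The pseudoinverse of $X$ is $X^+$, and $\operatorname{He}X=X+X^T$.

A *quasi-polynomial* is a polynomial in $s,e^{-s\tau_1},\dots,e^{-s\tau_K}$. The delays are *commensurate* if all are integer multiples of one $\tau>0$. The letter $C$ without subscript denotes a constant that may depend on the plant, but not on $d$ or $\Omega$. Gains refer to zero initial conditions.

We assume throughout that

$$
\operatorname{rank}\begin{bmatrix}sI-A(s)&B_2\end{bmatrix}=\operatorname{rank}\begin{bmatrix}sI-A(s)\\C_2(s)\end{bmatrix}=n\qquad(\operatorname{Re}s\ge0).\tag{3}
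$$

This condition is necessary for exponential stabilization.

## II. Previous Work on Output Feedback and Approximation

### A. Stabilizing controllers

**Theorem 1** ([13], [14]). *Under (3), some finite-dimensional controller $\mathcal K_0$ exponentially stabilizes (1). A minimally realized finite-dimensional controller does so if and only if it internally stabilizes $P_{yu}$ in the $H_\infty$ sense.*

Take rational coprime factorizations $\mathcal K_0=UV^{-1}=\tilde V^{-1}\tilde U$ from a minimal realization, with $V(\infty)=I$ and $\tilde V(\infty)=I$. Put

$$
M=(\tilde V-\tilde UP_{yu})^{-1},\quad N=P_{yu}M,\quad \tilde M=(V-P_{yu}U)^{-1},\quad\tilde N=\tilde MP_{yu}.
$$

By the Youla parameterization [14], every stabilizing linear time-invariant controller, of finite or infinite dimension, equals $(\tilde V+Q\tilde N)^{-1}(\tilde U+Q\tilde M)$ for some $Q\in H_\infty$. Its closed-loop map is

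$$
T(Q)=T_1+T_2QT_3,\qquad T_2=P_{zu}M,\quad T_3=\tilde MP_{yw},\tag{4}
$$

where $T_1$ is the closed-loop map under $\mathcal K_0$.

The systems $V^{-1}$ and $\tilde V^{-1}$ can be realized on the state of $\mathcal K_0$. Hence $T_1,T_2,T_3,M,N,\tilde M,\tilde N$ are transfer matrices of one exponentially stable retarded system. Their entries are quasi-polynomials divided by its characteristic function $\chi$. They are Lipschitz on the imaginary axis, and they differ from constant matrices by $O(1/(1+|s|))$ on $\operatorname{Re}s\ge0$.

Define

$$
\gamma^*=\inf_{Q\in H_\infty}\|T(Q)\|_\infty,\qquad \gamma_\infty=\min_\Theta\|D_1+D_u\Theta D_2\|,
$$

where $\Theta$ ranges over constant matrices. No stabilizing linear time-invariant controller has gain below $\gamma^*$. Taking limit points of $Q(s)$ as $s\to i\omega$ shows that

$$
\min_\Theta\|T(\Theta)(i\omega)\|\le\gamma^*\qquad\text{for every }\omega\in\mathbb R\cup\{\infty\}.\tag{5}
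$$

The minimum is attained because it is the distance to a subspace. In particular, $\gamma_\infty\le\gamma^*$.

### B. Finite-dimensional synthesis

Consider an ODE plant with matrices $(\mathbf A,\mathbf B_1,\mathbf B_2,\mathbf C_1,\mathbf C_2,\mathbf D_{11},\mathbf D_{12},\mathbf D_{21})$, disturbance $(w,v)$ and regulated output $(z,r)$. Let $\Gamma=\operatorname{diag}(\gamma I,I)$, partitioned according to either pair.

**Theorem 2** ([15], [16]). *There is a finite-dimensional stabilizing controller whose closed-loop map $\mathcal S$ satisfies $\|\Gamma^{-1/2}\mathcal S\Gamma^{-1/2}\|_\infty<1$ if and only if there are symmetric $X,Y$ and matrices $\hat A,\hat B,\hat C,\hat D$ with $\begin{bmatrix}X&I\\I&Y\end{bmatrix}\succ0$ and*

$$
\begin{bmatrix}
\operatorname{He}(\mathbf AX+\mathbf B_2\hat C)&*&*&*\\
\hat A+(\mathbf A+\mathbf B_2\hat D\mathbf C_2)^T&\operatorname{He}(Y\mathbf A+\hat B\mathbf C_2)&*&*\\
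(\mathbf B_1+\mathbf B_2\hat D\mathbf D_{21})^T&(Y\mathbf B_1+\hat B\mathbf D_{21})^T&-\Gamma&*\\
\mathbf C_1X+\mathbf D_{12}\hat C&\mathbf C_1+\mathbf D_{12}\hat D\mathbf C_2&\mathbf D_{11}+\mathbf D_{12}\hat D\mathbf D_{21}&-\Gamma
\end{bmatrix}\prec0.\tag{6}
$$

*With $Z=(I-YX)^{-1}$, one such controller is*

$$
\begin{gathered}
D_c=\hat D,\qquad C_c=(\hat C-\hat D\mathbf C_2X)Z,\qquad B_c=\hat B-Y\mathbf B_2\hat D,\\
A_c=\big(\hat A-B_c\mathbf C_2X-Y(\mathbf A+\mathbf B_2\hat D\mathbf C_2)X\big)Z-Y\mathbf B_2C_c.
\end{gathered}\tag{7}
$$

### C. Two approximation inequalities

**Theorem 3** ([7]; see also [6, Lemma 2.5]). *The $[d/d]$ Padé approximant $R_d$ of $e^{-s}$ is stable, and $|e^{-i\omega}-R_d(i\omega)|\le2\min\{1,(|\omega|/d)^{2d}\}$ for real $\omega$.*

**Theorem 4** (Turán–Nazarov [17]). *There is an absolute constant $c_0$ with the following property. If $p$ is a sum of at most $m+1$ terms $a_je^{i\theta_jt}$ with real $\theta_j$, and $E$ is a subset of positive measure of an interval $I$, then $\sup_I|p|\le(c_0|I|/|E|)^m\sup_E|p|$.*

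## III. Main Results

We first work with the model-matching problem (4). We then construct the LMIs and transfer the result to them.

### A. Near-optimal parameters of limited bandwidth

Call a transfer matrix $T$ *split* if there is a matrix $G$ of quotients of quasi-polynomials such that $TGT=T$ and $GT$ is analytic with polynomial growth on $\operatorname{Re}s\ge0$. Each of $T_2$ and $T_3^T$ is split in any of the following cases:

- It has full column normal rank. Invert a maximal nonsingular submatrix to get $GT=I$.
- It has a constant right inverse $G$.
- The delays are commensurate. This is proved in Appendix A.

**Theorem 5.** *Suppose $T_2$ and $T_3^T$ are split. Suppose also that $\gamma^*>\gamma_\infty$ or that the delays are commensurate. Put $\mu=(\log\Omega)/\Omega$. For every large $\Omega$ there is $Q\in H_\infty$ such that*

$$
\|Q\|_\infty\le e^{C\sqrt\Omega\log\Omega},\qquad \|Q(i\omega)\|\le C\quad(|\omega|\ge\Omega),\tag{8}
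$$

*and*

$$
\|T(Q)\|_\infty\le\gamma^*+\begin{cases}C\mu,&\gamma^*>\gamma_\infty,\\ C\sqrt\mu,&\gamma^*=\gamma_\infty.\end{cases}
$$

These hypotheses remain in force throughout this subsection. After translating $Q$ by a constant, we may assume that

$$
T_1=D+E,\qquad \|D\|=\gamma_\infty,\qquad \|E(s)\|\le C/(1+|s|),
$$

with $D$ constant. For real $\varphi\in L_1(dt/(1+t^2))$, write

$$
\mathcal H[\varphi](s)=\frac1\pi\int_{\mathbb R}\frac{1-ist}{s-it}\,\frac{\varphi(t)}{1+t^2}\,dt.
$$

This function is analytic on $\operatorname{Re}s>0$, and its real part is the Poisson integral of $\varphi$.

The first lemma measures all degeneracy of $T_2$ and $T_3$ by one scalar function.

**Lemma 6.** *There is a nonzero function $\delta=p\lambda^{k_0}$, with $p$ a quasi-polynomial, that is Lipschitz and bounded by $1$ on the imaginary axis and has the following properties.*

1. *For each $Q\in H_\infty$ there is an analytic $Q'$ of polynomial growth with $T(Q')=T(Q)$ and $\|Q'(i\omega)\|\le C\|T(Q)-T_1\|_\infty/|\delta(i\omega)|$.*
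2. *For some $\alpha\in(0,1)$, the function $\varphi(t)=|\delta(it)|^{-\alpha}$ belongs to $L_1(dt/(1+t^2))$.*
3. *The function $h=\mathcal H[\varphi]$ satisfies $\operatorname{Re}h\ge1$ and $|h(i\omega)|\le C(1+\omega^2)/|\delta(i\omega)|$.*

*Proof.* Let $G_2$ and $G_3^T$ split $T_2$ and $T_3^T$. Put

$$
Q'=(G_2T_2)Q(T_3G_3)=G_2(T(Q)-T_1)G_3.
$$

Let $p$ be a small multiple of the product of all denominators in $G_2,G_3$, and take $k_0$ large. This proves part 1.

The function $t^je^{i\theta t}$ is the locally uniform limit of $((e^{i\epsilon t}-1)/(i\epsilon))^je^{i\theta t}$. Theorem 4 therefore applies to $p(it)$, with some fixed $m\ge1$. For $R\ge1$ it gives

$$
\big|\{t\in[-R,R]:|p(it)|\le\eta\}\big|\le CR\eta^{1/m}.
$$

Hence $\int_{-R}^R|p(it)|^{-\alpha}dt\le CR$ when $\alpha<1/m$. The integral of $\psi=\varphi/(1+t^2)$ over $R/2\le|t|\le R$ is then at most $CR^{k_0\alpha-1}$. Taking also $k_0\alpha<1$ and summing over dyadic $R$ proves part 2.

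Since $\varphi\ge1$, we have $\operatorname{Re}h\ge1$. Where $\delta(i\omega)\neq0$,

$$
\operatorname{Re}h(i\omega)=\varphi(\omega),\qquad
\pi\operatorname{Im}h(i\omega)=\omega\int\psi+(1+\omega^2)\,\mathrm{p.v.}\!\int\frac{\psi(t)}{t-\omega}dt.
$$

Put $a=|\delta(i\omega)|$. For a fixed small $c>0$, we have $|\delta(it)|\ge a/2$ on $|t-\omega|\le ca$. There $\psi$ has Lipschitz constant at most $Ca^{-1-\alpha}$, so this interval contributes at most $Ca^{-\alpha}$ to the principal value. Its complement contributes at most $C/a$. This proves part 3. ∎

The next lemma supplies a parameter of moderate size that performs well wherever $\delta$ is very small.

**Lemma 7.** *There is $k\ge1$ such that, for every large $\Omega$, some $Q_0\in H_\infty$ satisfies $\|Q_0\|_\infty\le\Omega^k$ and*

$$
\|T(Q_0)(i\omega)\|\le\gamma^*+C/\Omega\quad\text{if }|\omega|\ge\Omega+1\text{ or }|\delta(i\omega)|\le\Omega^{-k}.\tag{9}
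$$

*Proof.* Choose $R$ so that $\|T_1(i\omega)\|\le\gamma^*+C/\Omega$ for $|\omega|\ge R$. If $\gamma^*>\gamma_\infty$, take $R$ fixed. Otherwise take $R=\Omega$. Let $\mathcal Z=\{\omega_j\}$ be the zeros of $\delta(i\omega)$ in $[-R-2,R+2]$. For some fixed $a\ge1$ and all large $\Omega$, the following hold.

- **(a)** Distinct points of $\mathcal Z$ are at least $\Omega^{-a}$ apart.
- **(b)** $\|T_2(i\omega_j)^+\|\le\Omega^a$ and $\|T_3(i\omega_j)^+\|\le\Omega^a$.
- **(c)** For each fixed $b>0$ there is $k$ such that, for large $\Omega$, the conditions $|\omega|\le R+1$ and $|\delta(i\omega)|\le\Omega^{-k}$ imply $\operatorname{dist}(\omega,\mathcal Z)\le\Omega^{-b}$.

For fixed $R$, these facts hold because $\delta$ has finitely many zeros in the interval, each of finite order. For $R=\Omega$ the delays are commensurate, and the facts are proved in Appendix B.

If $|\omega_j|\le R$, take a minimizer $\Theta$ in (5) and put $\Theta_j=T_2^+(T_2\Theta T_3)T_3^+$, evaluated at $i\omega_j$. This is again a minimizer, and $\|\Theta_j\|\le C\Omega^{2a}$. If $|\omega_j|>R$, put $\Theta_j=0$. By (a), $\sum_j\|\Theta_j\|\le C\Omega^{3a+1}$. Define

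$$
Q_0(s)=\sum_j\frac{\eta\,\Theta_j}{s-i\omega_j+\eta},\qquad\eta=\Omega^{-4a-2}.
$$

If $|\omega|\ge R+1$, then $\|Q_0(i\omega)\|\le C/\Omega$. If $|\omega-\omega_j|\le\eta^2$, then (a) gives $\|Q_0(i\omega)-\Theta_j\|\le C/\Omega$. In the latter case the values of $T(\Theta_j)$ at $i\omega$ and $i\omega_j$ differ by at most $C\Omega^{2a}\eta^2$.

The inequality in (9) thus holds in both cases. Apply (c) with $b=8a+4$, and increase $k$ to at least $3a+2$. ∎

The last lemma is a form of loop shifting. It allows a roll-off factor of arbitrary phase when $D\ne0$.

**Lemma 8.** *Let $\rho>\|D\|$, $\kappa=1/(\rho-\|D\|)$ and $Y=(\rho^2I-D^*D)^{-1}D^*$. If $\|D+X\|\le\rho$ and $g\in\mathbb C$ satisfies $|g|\le1$, then*

$$
J_g(X)=(I-(1-g)YX)^{-1},\qquad\Psi_g(X)=gXJ_g(X)
$$

*exist, with $\|J_g(X)\|\le2(\rho\kappa)^{3/2}$ and $\|D+\Psi_g(X)\|\le\rho$.*

*Proof.* Put $S=\rho^2I-D^*D$ and $|a|_S^2=a^*Sa$. Given a vector $a$, let $u=Xa$, $q=Yu$ and $b=a-(1-g)q$. Completing the square gives

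$$
\rho^2|b|^2-|Db+gu|^2=|a-q|_S^2-|g|^2\big(|q|_S^2+|u|^2\big).\tag{10}
$$

For $g=1$ the left side is nonnegative by hypothesis. Hence (10) is nonnegative for all $|g|\le1$.

Since $|q|_S^2\le\|D\|^2|u|^2/(\rho^2-\|D\|^2)$, the case $g=1$ also gives $|q|_S\le(\|D\|/\rho)|a-q|_S$. As $b=(a-q)+gq$,

$$
|a|_S\le2|a-q|_S\le2\rho\kappa|b|_S.
$$

Now $(\rho/\kappa)I\preceq S\preceq\rho^2I$ gives invertibility and the bound on $J_g$. Finally, $Db+gu=(D+\Psi_g(X))b$, so (10) gives the last claim. ∎

*Proof of Theorem 5.*

**Step 1: limiting the size.** Choose $Q$ with $\|T(Q)\|_\infty\le\gamma^*+1/\Omega$. Take $Q'$, $h$ and $Q_0$ from Lemmas 6 and 7. Put

$$
\beta=\Omega^{-1/2},\quad\epsilon=\Omega^{-2k-3},\quad f=\exp(-\epsilon h^\beta),\quad Q_1=(1-f)Q_0+fQ'.
$$

Then $T(Q_1)=(1-f)T(Q_0)+fT(Q)$.

For $\operatorname{Re}\xi>0$, integration along the segment $[0,\xi]$ gives

$$
|1-e^{-\xi}|\le\frac{|\xi|}{\operatorname{Re}\xi}\,(1-e^{-\operatorname{Re}\xi}).
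$$

Since $|\arg h^\beta|\le\beta\pi/2$ and $|h|\ge1$, it follows that

$$
|f|+|1-f|\le\sec(\beta\pi/2)\le1+C/\Omega,\qquad |1-f|\le\epsilon|h|.
$$

At the frequencies covered by (9), use the first inequality. At all other frequencies, Lemma 6 gives $|1-f|\le C\Omega^{-k-1}$, while $\|T(Q_0)\|\le C\Omega^k$. In both cases,

$$
\|T(Q_1)(i\omega)\|\le\gamma^*+C/\Omega.\tag{11}
$$

On the axis, $|f|\le\exp(-\tfrac\epsilon2|\delta|^{-\alpha\beta})$. Therefore

$$
\frac{|f|}{|\delta|}\le\sup_{t>0}t^{1/(\alpha\beta)}e^{-\epsilon t/2}\le\Big(\frac2{\epsilon\alpha\beta}\Big)^{1/(\alpha\beta)}\le e^{C\sqrt\Omega\log\Omega}.
$$

The function $fQ'$ has polynomial growth and bounded boundary values. It lies in $H_\infty$ by Smirnov's maximum principle. Thus

$$
\|Q_1\|_\infty\le e^{C\sqrt\Omega\log\Omega},\qquad\|Q_1(i\omega)\|\le C\Omega^k/|\delta(i\omega)|.\tag{12}
$$

**Step 2: a roll-off factor.** Let $\phi(t)=\log(\Omega^{2k+2}/|\delta(it)|^2)$ for $|t|\ge\Omega$, and $\phi(t)=0$ otherwise. The measure $dt/(1+t^2)$ gives the set $|t|\ge\Omega$ mass comparable to $1/\Omega$. Jensen's inequality and part 2 of Lemma 6 therefore give

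$$
\int\frac{\phi(t)}{1+t^2}dt\le C\mu.
$$

Put $g=\exp(-\mathcal H[\phi])$. Then $|g|\le1$, and

$$
|g(i\omega)|=|\delta(i\omega)|^2\Omega^{-2k-2}\qquad(|\omega|\ge\Omega).\tag{13}
$$

For $|s|\le\Omega/2$ and $|t|\ge\Omega$, we have $|1-ist|/|s-it|\le2(1+|s|)$. Hence $|1-g(s)|\le C(1+|s|)\mu$. For $|s|>\Omega/2$, the same bound follows from $|1-g|\le2$. Consequently, for a constant $c_1$,

$$
\|(1-g)E\|_\infty\le c_1\mu.\tag{14}
$$

**Step 3: applying the roll-off.** Let $\sigma=\Lambda\mu$ if $\gamma^*>\gamma_\infty$, and $\sigma=\Lambda\sqrt\mu$ otherwise. Use Lemma 8 with $\rho=\gamma^*+2\sigma$. Then $\|Y\|\le\kappa\le C\sqrt\Omega$. In either case,

$$
\theta:=(1+\kappa)\mu/\sigma
$$

can be made as small as desired, uniformly for large $\Omega$, by fixing $\Lambda$ large.

Put $X_0=T_2Q_1T_3$ and $X_1=X_0+E$. By (11), $\|D+X_1\|_\infty\le\gamma^*+\sigma$ for large $\Omega$. We claim that, at every $s$ in the open half-plane, $J=J_g(X_0)$ exists and

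$$
\|J\|\le2(\rho\kappa)^{3/2},\qquad\|T_1+\Psi_g(X_0)\|\le\rho+\sigma.\tag{15}
$$

If $\|E(s)\|\le\sigma$, then $\|D+X_0\|\le\rho$, and Lemma 8 gives (15).

If $\|E(s)\|>\sigma$, then (14) gives $|1-g|(1+\kappa)\le c_1\theta$. By (11), $X_0$ and $X_1$ lie in a ball whose radius is independent of $\Omega$ and $\Lambda$. For small $\theta$, a Neumann series gives $\|J_g(X)\|\le2$ on this ball. The map

$$
X\mapsto\Psi_g(X)-X=(1-g)X(YX-I)J_g(X)
$$

has Lipschitz constant at most $c_2|1-g|(1+\kappa)$ there, with $c_2$ independent of $\Omega$ and $\Lambda$. Since $X_1-X_0=E$, Lemma 8 applied to $X_1$ gives

$$
\|D+E+\Psi_g(X_0)\|\le\|D+\Psi_g(X_1)\|+c_2(1+\kappa)|1-g|\,\|E\|\le\rho+c_1c_2\theta\sigma.
$$

This proves (15) once $\Lambda$ is large.

Finally, define

$$
Q_2=g\big[Q_1+(1-g)Q_1T_3JYT_2Q_1\big]\in H_\infty.
$$

Then $T_2Q_2T_3=\Psi_g(X_0)$, so $\|T(Q_2)\|_\infty\le\gamma^*+3\sigma$. Also $\|J\|\|Y\|\le C\Omega^2$, which gives the pointwise bound

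$$
\|Q_2\|\le|g|\big(\|Q_1\|+C\Omega^2\|Q_1\|^2\big).
$$

By (12) and (13), $Q_2$ satisfies (8). ∎

### B. Expressing the multi-delay system as an uncertain ODE

Fix $d\ge1$ and put $\omega_d=d/\tau_K$. Let $W$ be the stable high-pass Butterworth filter of order $d$, so that

$$
|W(i\omega)|^2=\frac{\omega^{2d}}{\omega^{2d}+\omega_d^{2d}}.
$$

Then $\|W\|_\infty=1$ and $\|\lambda W\|_\infty\le1/\omega_d$.

Define the ODE plant $\Sigma_d$ by making the following replacement in all three equations of (1), and adding the output $r$:

$$
x(t-\tau_j)\ \longrightarrow\ R_d(s\tau_j)x+d^{-1/2}Wv_j\quad(1\le j\le K),\qquad r=4\sqrt{Kd}\;Wx.\tag{16}
$$

Each filter is minimally realized. The order of $\Sigma_d$ is $n_d=n+(2K+1)nd$. All scalings are fixed in advance, so (6) for $\Sigma_d$ is jointly linear in $\gamma$ and the matrix variables.

Let $\Delta$ be the block column with entries

$$
\Delta_j=\frac{e^{-s\tau_j}-R_d(s\tau_j)}{4\sqrt K\,W^2}\,I_n.
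$$

The numerator vanishes to order $2d+1$ at zero, so $\Delta\in H_\infty$. Theorem 3 and the inequality $|W(i\omega)|^2\ge\frac12\min\{1,(|\omega|/\omega_d)^{2d}\}$ give $\|\Delta\|_\infty\le1$. Closing $v=\Delta r$ around $\Sigma_d$ recovers (1).

We also use the *weighted delay plant*, defined by (16) with $e^{-s\tau_j}$ in place of $R_d(s\tau_j)$. For a finite-dimensional controller, let $\mathcal S$ and $\mathcal T$ be the closed-loop maps $(w,v)\mapsto(z,r)$ of $\Sigma_d$ and of the weighted delay plant, respectively.

Let $\chi_e$ be the characteristic function of the delayed closed loop. Let $\chi_R$ be the same determinant with each exponential replaced by its approximant. The two closed loops are exponentially stable exactly when $\chi_e$ and $\chi_R$, respectively, have no zeros in $\operatorname{Re}s\ge0$. Sylvester's determinant identity gives

$$
\chi_e=\chi_R\det(I-\mathcal S_{rv}\Delta),\qquad\chi_R=\chi_e\det(I+\mathcal T_{rv}\Delta).\tag{17}
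$$

### C. The LMI framework

Let $\gamma_d$ be the infimum of all $\gamma$ for which the LMIs of Theorem 2 are feasible for $\Sigma_d$. Put $\gamma_d=\infty$ if there is no such $\gamma$.

**Lemma 9.** *For any feasible solution, the controller (7) exponentially stabilizes (1) and gives $\|z\|_{L_2}\le\gamma\|w\|_{L_2}$.*

*Proof.* Theorem 2 gives $\|\mathcal S_{rv}\|_\infty<1$, so stability follows from (17). At each frequency it also gives $\gamma^{-1}|z|^2+|r|^2\le\gamma|w|^2+|v|^2$. Since $v=\Delta r$, we have $|v|\le|r|$, and hence $|z|\le\gamma|w|$. ∎

**Lemma 10.** *For each $c>0$ there are $c'$ and $d_0$ with the following property. If $d\ge d_0$ and $Q\in H_\infty$ satisfies*

$$
\|WQ\|_\infty\le c,\qquad\|\lambda WQ\|_\infty\le c/d,\tag{18}
$$

*then $\gamma_d\le\|T(Q)\|_\infty+c'/d$.*

*Proof.* Constants in this proof may depend on $c$. Replacing $Q(s)$ by $\frac12(Q(s)+\overline{Q(\bar s)})$, we may assume that $Q$ is real.

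Apply (4) to the plant with an input added to each delayed state and with the extra output $x$. All coefficient functions are independent of $d$ and continuous at infinity. Those with output $x$ are $O(|\lambda|)$. Inserting the weights in (16) and using (18) gives

$$
\begin{gathered}
\|\mathcal T_{zw}\|_\infty\le\|T(Q)\|_\infty+C/d,\qquad\|\mathcal T_{rv}\|_\infty\le C/d,\\
\|\mathcal T_{zv}\|_\infty\le C/\sqrt d,\qquad\|\mathcal T_{rw}\|_\infty\le C/\sqrt d.
\end{gathered}\tag{19}
$$

We next obtain (19) with a finite-dimensional controller. Map the half-plane to the unit disc, and denote radial dilation by a subscript $t<1$. The coefficients of the affine map $Q\mapsto\mathcal T(Q)$ are uniformly continuous, so $\|\mathcal T(Q_t)-\mathcal T(Q)_t\|_\infty\to0$ as $t\to1$. Hence (19) holds for some $Q_t$, with a slightly larger constant.

Approximate $\tilde V+Q_t\tilde N$ and $\tilde U+Q_t\tilde M$ uniformly by real stable rational matrices $V_1$ and $U_1$. Both $V_1(\infty)$ and $V_1M-U_1N$ are close to $I$. Thus $V_1^{-1}U_1$ is proper and stabilizing. Its Youla parameter

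$$
(V_1M-U_1N)^{-1}(U_1V-V_1U)
$$

is arbitrarily close to $Q_t$. By Theorem 1, a minimal realization exponentially stabilizes (1), and it satisfies (19).

For large $d$, equations (17) and (19) show that this controller also stabilizes $\Sigma_d$. Substituting $v-\Delta r$ for $v$ gives

$$
\mathcal S_{r\bullet}=(I+\mathcal T_{rv}\Delta)^{-1}\mathcal T_{r\bullet},\qquad\mathcal S_{z\bullet}=\mathcal T_{z\bullet}-\mathcal T_{zv}\Delta\mathcal S_{r\bullet}.
$$

Therefore $\mathcal S$ satisfies (19) as well. With $a=C/\sqrt d$ and $d$ large,

$$
\|\Gamma^{-1/2}\mathcal S\Gamma^{-1/2}\|_\infty\le\left\|\begin{bmatrix}\|\mathcal S_{zw}\|_\infty/\gamma&a/\sqrt\gamma\\a/\sqrt\gamma&1/2\end{bmatrix}\right\|.
$$

The right side is less than $1$ when $\gamma>\|\mathcal S_{zw}\|_\infty+2a^2$. Theorem 2 completes the proof. ∎

### D. Theorem 5 applied to multi-delay systems

**Theorem 11.** *Suppose that (1) satisfies (3).*

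1. *Every feasible solution of the LMIs for $\Sigma_d$ gives an exponentially stabilizing controller of order $n_d$ with $\|z\|_{L_2}\le\gamma\|w\|_{L_2}$.*
2. *We have $\gamma_d\ge\gamma^*$ and $\gamma_d\to\gamma^*$.*
3. *Suppose $\gamma^*>\gamma_\infty$. Suppose also that either the delays are commensurate, or $P_{zu}$ has full column normal rank and $P_{yw}$ has full row normal rank. Then, for all large $d$,*
$$\gamma_d-\gamma^*\le C\,\frac{\log d}{d}.$$
4. *Suppose $\gamma^*=\gamma_\infty$ and the delays are commensurate. Then, for all large $d$,*
$$\gamma_d-\gamma^*\le C\sqrt{\frac{\log d}{d}}.$$

*Proof.* Part 1 is Lemma 9, and it implies $\gamma_d\ge\gamma^*$. Any fixed $Q\in H_\infty$ satisfies (18) with a constant independent of $d$. Lemma 10 therefore gives $\limsup_d\gamma_d\le\|T(Q)\|_\infty$, which proves part 2.

The matrices $T_2$ and $T_3$ have the same normal ranks as $P_{zu}$ and $P_{yw}$. Theorem 5 thus applies in parts 3 and 4. Use it with $\Omega=\omega_d/2$.

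For $|\omega|\le\Omega$ we have $|W(i\omega)|\le2^{-d}$. Hence, for large $d$,

$$
\|W(i\omega)Q(i\omega)\|\le2^{-d}e^{C\sqrt d\log d}\le1/d.
$$

For $|\omega|\ge\Omega$ we have $\|Q(i\omega)\|\le C$ and $|\lambda(i\omega)|\le1/\Omega$. So (18) holds with a constant independent of $d$, and Lemma 10 gives both rates. ∎

We now add the estimator. With $e=\hat x-x$, equations (1) and (2) give

$$
\begin{aligned}
\dot e(t)&=\textstyle\sum_jA_je(t-\tau_j)-B_1w(t)+\ell_1(t),\\
z_e(t)&=\textstyle\sum_jC_{3j}e(t-\tau_j)+D_3w(t)+\ell_2(t),\\
b(t)&=\textstyle\sum_jC_{2j}e(t-\tau_j)-D_2w(t).
\end{aligned}\tag{20}
$$

This system has the form (1), with control $(\ell_1,\ell_2)$ and measurement $b$, and it satisfies (3). Denote its three levels by $\gamma_e^*$, $\gamma_{e,\infty}$ and $\gamma_{e,d}$.

A *stable unbiased estimator* is a map $\hat z=Fy+GB_2u$ for which both $F$ and $G=(C_3(s)-FC_2(s))(sI-A(s))^{-1}$ belong to $H_\infty$.

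**Corollary 12.** *Assume (3), and let $\gamma>\gamma^*$ and $\gamma_e>\gamma_e^*$. For all large $d$, the LMIs for (1) and (20) produce $\mathcal K$ and $\mathcal L$ such that (1)–(2) is exponentially stable and*

$$
\|z\|_{L_2}\le\gamma\|w\|_{L_2},\qquad\|z_e\|_{L_2}\le\gamma_e\|w\|_{L_2}.
$$

*No stable unbiased estimator has gain below $\gamma_e^*$. Parts 3 and 4 of Theorem 11 hold with $\gamma_{e,d},\gamma_e^*,\gamma_{e,\infty}$ in place of $\gamma_d,\gamma^*,\gamma_\infty$, and with the rank condition imposed only on $P_{yw}$.*

*Proof.* In the coordinates $(x,e)$ the two closed loops are decoupled. The first assertion follows from Theorem 11.

For (20), choose the initial controller with $\ell_2=0$. Then $T_2=[\,*\;\;I\,]$ has a constant right inverse and is split. Also $T_3=-\tilde MP_{yw}$. The proofs of the rates therefore apply.

Let $F_0$ belong to this initial estimator, and put $P_0=C_2(s)(sI-A(s))^{-1}$. For any stable unbiased estimator, both $F-F_0$ and $(F-F_0)P_0$ lie in $H_\infty$. Hence $F-F_0=Q\tilde M$ with $Q=(F-F_0)(V-P_0U)\in H_\infty$, where $U,V$ are the factors for the input $\ell_1$. Its error map is $T_1+(F-F_0)P_{yw}=T_1-QT_3$, whose norm is at least $\gamma_e^*$. ∎

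## IV. Examples and Sharpness

Let $\gamma^{[\nu]}$ be the infimum of the gain over all stabilizing linear time-invariant controllers of order at most $\nu$. By Theorem 11, $\gamma_d\ge\gamma^{[n_d]}$.

**Theorem 13.**

1. *There is a single-delay plant with $\gamma^*>\gamma_\infty$ for which $\gamma^{[\nu]}-\gamma^*\ge c(\log\nu)/\nu$ for some $c>0$ and all large $\nu$.*
2. *There is a single-delay plant with $\gamma^*=\gamma_\infty$ for which $\gamma^{[\nu]}-\gamma^*\ge c\sqrt{(\log\nu)/\nu}$ for some $c>0$ and all large $\nu$.*
3. *For every positive sequence $\epsilon_\nu\to0$, there is a plant with two incommensurate delays and $\gamma^*>\gamma_\infty$ for which $\gamma^{[\nu]}-\gamma^*\ge\epsilon_\nu$ for infinitely many $\nu$.*

The following examples prove the three parts. All lie in the plant class of [1]. They use the states and measurement

$$
x_1=\lambda w,\quad x_2=\lambda u_1,\quad x_3=\lambda x_2,\quad x_4=\lambda x_3,\quad x_5=\lambda u_2,\qquad y=x_1.
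$$

Since $P_{yu}=0$, the stabilizing controllers are exactly the stable pairs $(\mathcal K_1,\mathcal K_2)$. Put $B(s)=(1-s)/(1+s)$.

### A. Example 1

For $\theta\in\{0,1\}$, let

$$
z_1=-\theta w+2(1+\theta)x_1+2x_4-x_3,\qquad z_2(t)=x_2(t-1)-x_5(t).
$$

Both rank conditions hold, and $\gamma_\infty=\theta$. With $G_j=\lambda^2\mathcal K_j$, the two closed-loop entries are

$$
F=F_0+B\lambda G_1\quad\text{and}\quad e^{-s}G_1-G_2,\qquad F_0=-\theta+2(1+\theta)\lambda.
$$

Since $F(1)=1$, we have $\gamma^*\ge1$. For the reverse inequality, put

$$
F_m=-\theta+\frac{(1+\theta)(m+1)}{s+m}\qquad(m\ge1).\tag{21}
$$

Then $\|F_m\|_\infty\le1+2/m$, and $F_m-F_0$ vanishes at $1$ and at infinity. Take

$$
\mathcal K_1=\frac{F_m-F_0}{B\lambda^3(1+s/l)^3},\qquad\mathcal K_2=e^{-s}\mathcal K_1.
$$

This gives $z_2=0$, and $F\to F_m$ uniformly as $l\to\infty$. Hence $\gamma^*=1$.

Now suppose a controller of order at most $\nu$ has gain at most $\gamma=1+\epsilon$, where $0<\epsilon\le1$. Write $\mathcal K_j=p_j/q$ with degrees at most $\nu$. The set

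$$
S=\{\omega>0:|G_1(i\omega)|>4\}
$$

has at most $\nu+2$ components, all bounded.

On $S$ we have $|e^{-i\omega}-p_2(i\omega)/p_1(i\omega)|<1/2$. The polynomial $\operatorname{Re}(p_2(i\omega)\overline{p_1(i\omega)})$ has degree at most $2\nu$, and its sign at a point $j\pi\in S$ is $(-1)^j$. A component of length $l$ thus contains at least $l/\pi-2$ sign changes. It follows that $|S|\le4\pi(\nu+1)$.

Put $L=8\pi(\nu+1)$. The set $[L,2L]\setminus S$ has measure at least $L/2$, so its harmonic measure at $s=1$ is at least $1/(10\pi L)$. On this set, $|F+\theta|\le8/L$. The function

$$
\Phi=\frac{\gamma(F+\theta)}{\gamma^2+\theta F}
$$

satisfies $\|\Phi\|_\infty\le1$, and $|\Phi|\le8/(L(\gamma-\theta))$ on the same set. The Poisson inequality for $\log|\Phi|$ gives

$$
\epsilon^{1+\theta}\ge\log\frac{\gamma^2+\theta}{\gamma(1+\theta)}=-\log\Phi(1)\ge\frac1{10\pi L}\log\frac{L(\gamma-\theta)}8.\tag{22}
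$$

For $\theta=0$ this gives $\epsilon\ge\log(L/8)/(10\pi L)$, which proves part 1.

### B. Example 2

Take $\theta=1$ in the preceding plant, so that $\gamma^*=\gamma_\infty=1$. Suppose the gain $1+\epsilon$ were achievable with $\epsilon^2=(\log L)/(100L)$. For large $L$ we have $L\epsilon/8\ge L^{1/3}$. Then (22) gives $\epsilon^2\ge(\log L)/(30\pi L)$, a contradiction because $30\pi<100$. This proves part 2.

### C. Example 3

For $\vartheta\in(1,2)$, take the scalar output

$$
z(t)=2x_1(t)+x_2(t)-e\,x_2(t-1)+x_5(t)-e^{\vartheta}x_5(t-\vartheta).
$$

Here $\gamma_\infty=0$, and $P_{zu}$ does not have full column rank. The closed-loop map is

$$
F=2\lambda+\lambda^2(a\mathcal K_1+b_\vartheta\mathcal K_2),\qquad a=1-e^{1-s},\quad b_\vartheta=1-e^{\vartheta(1-s)}.
$$

Again $F(1)=1$.

Suppose first that $\vartheta$ is irrational. The functions $\lambda^2a$ and $\lambda^2b_\vartheta$ have greatest common inner divisor $B$, and their only common boundary zero is infinity. By the Beurling–Rudin theorem [18], the closed ideal they generate in the half-plane algebra consists of all functions vanishing at $1$ and infinity. It contains $F_m-2\lambda$, with $F_m$ from (21) for $\theta=0$. Hence $\gamma^*=1$.

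Now let $\vartheta_0=l/j$ be rational. Both $a$ and $b_{\vartheta_0}$ vanish at $s_0=1+2\pi ij$. By the maximum principle and Montel's theorem, there is $c>0$ such that

$$
F(1)=1,\quad F(s_0)=2\lambda(s_0)\quad\Longrightarrow\quad\|F\|_\infty>1+c.\tag{23}
$$

We claim that, for each $\nu$, we have $\gamma^{[\nu]}\ge1+c$ on a neighborhood of $\vartheta_0$. Otherwise, take parameters tending to $\vartheta_0$ and controllers $(p_1,p_2)/q$ of order at most $\nu$ with gain below $1+c$. Normalize the joint coefficient vector of $(p_1,p_2,q)$. Pass to a subsequence on which these vectors converge and the closed-loop maps converge locally uniformly. In the limit,

$$
q(F-2\lambda)=\lambda^2(ap_1+b_{\vartheta_0}p_2).
$$

If $q\equiv0$, the independence of $1,e^{-s},e^{-\vartheta_0s}$ over the polynomials forces $p_1=p_2=0$, contrary to the normalization. By Hurwitz's theorem, $q$ therefore has no zero in $\operatorname{Re}s>0$. The limit $F$ has the two values in (23) and norm at most $1+c$, a contradiction.

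For each $m$, consider the parameters $\vartheta$ for which $\gamma^{[\nu]}\ge1+\epsilon_\nu$ for some $\nu\ge m$. By the claim, the interior of this set contains every rational in $(1,2)$. Baire's theorem gives an irrational $\vartheta$ lying in all these sets. This proves part 3. ∎

## V. Conclusion

For every stabilizable and detectable system (1), two independent LMI sequences approach the optimal control and estimation gains. For commensurate delays, the worst-case control gap has order $\log d/d$ when $\gamma^*>\gamma_\infty$, and order $\sqrt{\log d/d}$ when $\gamma^*=\gamma_\infty$. The first rate extends to arbitrary delays under a normal-rank condition, which cannot simply be dropped.

The constants depend on the plant and have not been made explicit. For incommensurate delays with $\gamma^*=\gamma_\infty$, we prove convergence but no rate. The lower bounds concern finite-dimensional controllers and do not apply to controllers containing exact delays.

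## Appendix

Assume that the delays are commensurate. We identify quasi-polynomials with elements of $\mathbb C[s,\zeta]$, where $\zeta=e^{-\tau s}$.

### A. Splitting

This fact is closely related to the algebraic theory in [19]. We give a direct proof.

Let $T$ be $T_2$ or $T_3^T$. The Smith form of $\chi T$ over the principal ideal domain $\mathbb C(s)[\zeta]$ gives a matrix $G_0$ over $\mathbb C(s,\zeta)$ such that $TG_0T=T$ and $\Pi_0=G_0T$ has entries in $\mathbb C(s)[\zeta]$. As a function of $s$, $\Pi_0$ has finitely many poles $s_1,\dots,s_m$.

At each $s_j$, the Smith form over the ring of analytic germs gives a meromorphic $G_j$ such that $TG_jT=T$ and $\Pi_j=G_jT$ is analytic at $s_j$. These identities imply $\Pi_j\Pi_0=\Pi_j$ and $\Pi_0\Pi_j=\Pi_0$. The expression

$$
\Pi(X)=\Pi_0+(I-\Pi_0)X\Pi_0
$$

therefore satisfies $\Pi(\Pi_j)=\Pi_j$.

By Hermite interpolation, choose a polynomial matrix $X(s)$ agreeing with each $\Pi_j$ to sufficiently high order at $s_j$. Then $\Pi(X)$ is entire and has entries in $\mathbb C(s)[\zeta]$, so it has polynomial growth on $\operatorname{Re}s\ge0$. With $G=(I+(I-\Pi_0)X)G_0$, we have $GT=\Pi(X)$ and $TGT=T$. ∎

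### B. Properties (a)–(c) in Lemma 7

Here $R=\Omega$. Write $q[\omega]=q(i\omega,e^{-i\tau\omega})$ for $q\in\mathbb C[s,\zeta]$. If $q$ and $\tilde q$ are coprime, some combination of them with coefficients in $\mathbb C[s,\zeta]$ is a nonzero polynomial in $s$ alone. Hence there are $c$ and $\omega_*$ such that

$$
|q[\omega]|+|\tilde q[\omega]|\ge|\omega|^{-c}\qquad(|\omega|\ge\omega_*).\tag{24}
$$

Only finitely many pairs occur below, so we use common constants. On a fixed bounded interval, (a)–(c) follow from analyticity. We may therefore restrict attention to $\omega_*\le|\omega|\le\Omega+2$. In a unit neighborhood of this range, all functions below and their first two derivatives are bounded by a fixed power of $\Omega$.

Let $q$ be an irreducible factor of the numerator $p$ of $\delta$. Constant multiples of $\zeta$ have constant modulus on the axis and can be ignored. Put $\partial q=q_s-\tau\zeta q_\zeta$, so that $\frac d{d\omega}q[\omega]=i(\partial q)[\omega]$.

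The polynomials $q$ and $\partial q$ are coprime. Otherwise, comparison of degrees would make $\partial q$ a constant multiple of $q$. Then $q(s,e^{-\tau s})$ would be a single exponential, and $q$ would be a constant multiple of $\zeta$.

**Proof of (a).** At a real zero of $q[\cdot]$, inequality (24) bounds its derivative below by a fixed negative power of $\Omega$. It does the same for every irreducible factor of $p$ that is not a constant multiple of $q$. Taylor's theorem then excludes other zeros within distance $\Omega^{-a}$, for some fixed $a$.

**Proof of (b).** Each minor of $T_2$ or $T_3$ is a polynomial in $(s,\zeta)$ divided by a power of $\chi$. At a zero of $q[\cdot]$, its numerator vanishes if it is divisible by $q$. Otherwise (24) applies. Thus every nonzero minor at that point is bounded below by a fixed negative power of $\Omega$. Since $T_2$ and $T_3$ are bounded, the same holds for their smallest nonzero singular values.

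**Proof of (c).** If $|\delta(i\omega)|\le\Omega^{-k}$, then some irreducible factor satisfies $|q[\omega]|\le\Omega^{-k'}$, where $k'\to\infty$ as $k\to\infty$. Let $m=\deg_\zeta q$, and define

$$
q^\sharp(s,\zeta)=\zeta^m\bar q(-s,1/\zeta),
$$

where the bar conjugates the coefficients. Then $|q^\sharp[\omega]|=|q[\omega]|$. For large $k'$, inequality (24) shows that $q$ and $q^\sharp$ are not coprime. Comparison of degrees gives $q^\sharp=c_*q$ with $|c_*|=1$.

It follows that $\tilde r(t)=c_*^{1/2}e^{i\tau mt/2}q[t]$ is real for real $t$. Apply (24) to $q$ and $\partial q$. For a fixed $c_3$ and large $k'$, we obtain

$$
|\tilde r(\omega)|\le\Omega^{-k'},\qquad|\tilde r'(\omega)|\ge\Omega^{-c_3},\qquad\sup_{|t-\omega|\le1}|\tilde r''(t)|\le\Omega^{c_3}.
$$

If $k'>3c_3+b+1$, the intermediate value theorem gives a zero of $\tilde r$ within $2\Omega^{c_3-k'}\le\Omega^{-b}$ of $\omega$. Since $|\omega|\le R+1$, this zero belongs to $\mathcal Z$. ∎
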